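# Virtual Resampling Is Nearly Minimax for Every Empirical Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_N$ be independent observations with an unknown law, and let $\mathcal F$ be any countable, uniformly bounded class of functions. Resampling the indices with replacement yields the bootstrap estimates of the laws of the $\mathcal F$-indexed empirical processes of sizes $m\le N$. We measure their error in the Wasserstein distance of the supremum norm. The worst case error of the bootstrap is shown to exceed that of the best possible estimator by a factor of at most $4\log_2N+C$. The constant $C$ is absolute, and no entropy or Donsker condition is needed. Up to powers of $\log N$, both errors equal $N^{-1/2}$ times the combinatorial discrepancy of $\mathcal F$. The same upper bound holds when one conditions on the weights instead of the data. For distribution functions on the line, both errors have exact order $N^{-1/2}\log N$, whereas the classical conditional bound is $N^{-1/4}(\log N)^{1/2}$.

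## 1. Introduction

Let $X_1,X_2,\dots$ be independent random elements of a measurable space $\mathcal X$ with law $P$, and let $\mathcal F$ be a countable, uniformly bounded class of measurable functions on $\mathcal X$. We identify a finite signed measure $\mu$ with the point $(\int f\,d\mu)_{f\in\mathcal F}$ of $\mathbb R^{\mathcal F}$, and put $\|y\|=\sup_f|y(f)|$. The empirical measure and the empirical process are

$$P_N=\frac1N\sum_{i=1}^N\delta_{X_i},\qquad \beta_N=\sqrt N\,(P_N-P).\tag{1.1}$$

Independently of the data $X=(X_1,\dots,X_N)$, draw $m$ indices from $\{1,\dots,N\}$ with replacement, and let $w_i$ count the draws equal to $i$. Csörgő (2018) calls this virtual resampling. It produces the randomly weighted empirical process

$$\beta^*_{m,N}=\sqrt m\sum_{i=1}^N\Big(\frac{w_i}m-\frac1N\Big)\delta_{X_i}.\tag{1.2}$$

Given the data, this is the bootstrap process of Efron (1979). Its limit theory is due to Bickel and Freedman (1981) and Giné and Zinn (1990). Given the weights, Csörgő (2018) proved its convergence to a Brownian bridge on the line when $m=o(N^2)$. These theorems leave two questions open. How accurate is resampling for a given class $\mathcal F$? Could some other use of the data do much better? We answer both for every $\mathcal F$, up to logarithmic factors.

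**Notation.** Throughout, $N\ge2$, $L_n=\log(en)$, and $c,C$ are positive absolute constants. We write $\mathcal L(\cdot)$ for a law, $\mathbb P$ and $E$ for probability and expectation, and $|\cdot|$ for the Euclidean norm. For probability measures on $\mathbb R^{\mathcal F}$, with the product topology, let

$$\mathcal W(\mu,\nu)=\min\{E\|Y-Y'\|:\ Y\sim\mu,\ Y'\sim\nu\}.$$

This distance controls all Lipschitz functionals at once. In particular, it dominates the bounded Lipschitz distance used by Giné and Zinn.

The couplings form a compact set and the cost is lower semicontinuous. Hence the minimum is attained, $\mathcal W$ is the increasing limit of its versions for finite subclasses, and an optimal coupling can be selected measurably (Brown and Purves, 1973). We use freely the triangle inequality, the convexity of $\mathcal W$ under mixing, and the bound $\mathcal W(\mu*\mu',\nu*\nu')\le\mathcal W(\mu,\nu)+\mathcal W(\mu',\nu')$.

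For fixed $N$, the objects to be estimated are the laws

$$Q_m(P)=\mathcal L\Big(N^{-1/2}\sum_{i=1}^m(\delta_{X_i}-P)\Big),\qquad 0\le m\le N.$$

Thus $Q_N(P)=\mathcal L(\beta_N)$. Resampling estimates $Q_m(P)$ by $Q_m(P_N)=\mathcal L(\sqrt{m/N}\,\beta^*_{m,N}\mid X)$. Its error at $P$ and its worst case error are

$$b_N(P)=\max_{m\le N}E\,\mathcal W\big(Q_m(P_N),Q_m(P)\big),\qquad \mathfrak B_N=\sup_Pb_N(P).$$

We compare them with the minimax error

$$\mathfrak R_N=\max_{m\le N}\ \inf_{\widehat Q}\ \sup_P\ E\,\mathcal W\big(\widehat Q(X_1,\dots,X_N),Q_m(P)\big).$$

Here $\widehat Q$ is any probability kernel from $\mathcal X^N$ to $\mathbb R^{\mathcal F}$. Unlike the bootstrap, it may be designed for the class $\mathcal F$.

**Remark 1.1.** On the line, the argument of Bickel and Freedman (1981) gives the conditional rate $N^{-1/4}(\log N)^{1/2}$. The exponent $1/4$ also limits the weighted approximations of S. Csörgő and Mason (1989). Csörgő, Horváth and Kokoszka (2000) reached $N^{-1/2}\log N$, but their coupling is unconditional, so it does not bound the error of the bootstrap law. Cattaneo, Masini and Underwood (2026) give bootstrap couplings for classes of VC type. For the supremum alone, or for rectangles, one can do much better than for the whole law; see Chernozhukov, Chetverikov and Kato (2016) and Lopes and Masini (2026).

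**Remark 1.2.** Beran (1982) proved that the bootstrap is locally asymptotically minimax for sufficiently regular real valued statistics. We know of no earlier result of this kind for the law of an arbitrary empirical process.

Our starting point is the super-population viewpoint of Hartley and Sielken (1975), on which Csörgő (2018) builds. One first draws a finite population from $P$, and then resamples from that population. We use the first step as a prior. No estimator can detect changes in the units of weight zero. So if any good estimator exists, the sampling law must be insensitive to the choice of the finite population. That insensitivity is enough to make the bootstrap accurate.

Section 2 states the comparison of $\mathfrak B_N$ with $\mathfrak R_N$. Section 3 identifies their order and treats conditioning on the weights. Section 4 gives the exact rate on the line and a consequence for confidence sets. The proofs are in Section 5.

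## 2. Near minimaxity of virtual resampling

Let $K\ge N$, regard $X_1,\dots,X_K$ as a finite population, and let $X_1^*,\dots,X_N^*$ be drawn from it with replacement. Define

$$r_N(P)=\max_{m\le N}\ \sup_{K\ge N}\ \inf_{\widehat Q}\ E\,\mathcal W\big(\widehat Q(X_1^*,\dots,X_N^*),Q_m(P_K)\big).$$

This is the error of an oracle who knows $P$ and $K$, but not the finite population. Given the population, the $X_j^*$ are independent with law $P_K$. Hence $r_N(P)\le\mathfrak R_N$.

**Theorem 1.** *For every class $\mathcal F$ and every $N\ge2$,*

$$\mathfrak R_N\le\mathfrak B_N\le(4\log_2N+C)\,\mathfrak R_N.\tag{2.1}$$

*Moreover, for every $P$,*

$$b_N(P)\le(4\log_2N+20)\,r_N(P)+\frac6{\sqrt N}\max_{k\le2N^2}E\|\beta_k\|.\tag{2.2}$$

**Remark 2.1.** Inequality (2.2) is a local statement. If $\mathcal F$ is $P$-Donsker, its last term is $O(N^{-1/2})$, and the populations that define $r_N(P)$ lie at mean distance $O(N^{-1/2})$ from $P$. The comparison therefore does not depend on unfavorable laws far from $P$.

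**Remark 2.2.** We do not know whether the factor in (2.1) can be replaced by a constant for all classes. On the line it can, by Theorem 3.

## 3. Rates of approximation given the data and given the weights

Fix $x_0\in\mathcal X$ and put $u(x)=\delta_x-\delta_{x_0}\in\mathbb R^{\mathcal F}$. Subtracting $\delta_{x_0}$ removes additive constants, which empirical processes do not see. The *discrepancy* of $\mathcal F$ is

$$D_n=\sup_{k\le n}\ \sup_{x_1,\dots,x_k\in\mathcal X}\ \min_{\varepsilon\in\{-1,1\}^k}\Big\|\sum_{i=1}^k\varepsilon_iu(x_i)\Big\|.$$

It is nondecreasing and subadditive in $n$.

**Theorem 2.** *For every class $\mathcal F$ and every $N\ge2$,*

$$\frac{c\,D_N}{L_N\sqrt N}\le\mathfrak R_N\le\mathfrak B_N\le\frac{C\,L_N^{13/2}D_N}{\sqrt N}.\tag{3.1}$$

*The lower bound holds already for the single target $\mathcal L(\beta_N)$.*

*Furthermore, let $P$ and $m\ge1$ be arbitrary, and put $n=m\wedge N$. On an extension of the probability space there is a process $\beta'$ with the law of $\beta_n$, which is independent of the data and also independent of the weights, such that*

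$$E\|\beta^*_{m,N}-\beta'\|\le C\,L_n^{13/2}D_n/\sqrt n.\tag{3.2}$$

The independence in (3.2) is from $X$ and from $w$ separately. One coupling thus bounds the errors of both $\mathcal L(\beta^*_{m,N}\mid X)$ and $\mathcal L(\beta^*_{m,N}\mid w)$.

**Corollary 3.1.** *Up to powers of $\log N$, and constants depending on $d$, the bootstrap attains the following worst case rates, and no estimator improves on them. Sets are taken with rational parameters.*

| Class $\mathcal F$ | Rate |
|---|---|
| lower orthants in $\mathbb R^d$ | $N^{-1/2}$ |
| half-spaces in $\mathbb R^d$ | $N^{-1/(2d)}$ |
| the coordinates on $[-1,1]^p$, $p\le N$ | $\sqrt{p/N}$ |

For orthants, $1\le D_N\le C_dL_N^{d-1/2}$ (Nikolov, 2017). For half-spaces, $D_N$ has order $N^{1/2-1/(2d)}$ (Alexander, 1990; Matoušek, 1995). For coordinates, with $x_0=0$, it has order $\sqrt p$ (Spencer, 1985). In the first two cases the base point changes the quoted bounds by at most a factor $2$. Indeed, every finite set lies in a member of the class, and after a translation it lies in a half-space that omits $x_0$.

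**Remark 3.1.** On the line $D_n\le2$. Hence (3.2) and Theorem D below give the rate $L_n^{13/2}/\sqrt n$ in Csörgő's limit theorem for (1.2) given the weights. Neither continuity of the distribution function nor $m=o(N^2)$ is needed.

## 4. Distribution functions: the exact rate and confidence sets

In this section $\mathcal X=\mathbb R$, and $\mathcal F$ consists of the indicators of $(-\infty,x]$ with $x$ rational. The distribution function $F$ of $P$ is arbitrary. We view the processes as right continuous functions of $x$.

**Theorem 3.** *Let $m\ge1$ and $n=m\wedge N$. The data and the weights can be constructed together with a Brownian bridge $B$, independent of the data, so that*

$$\mathbb P\Big(\sup_x|\beta^*_{m,N}(x)-B(F(x))|>\frac{CL_n+y}{\sqrt n}\Big)\le Ce^{-cy},\qquad y\ge0.\tag{4.1}$$

*Moreover,*

$$c\,\frac{\log N}{\sqrt N}\le\mathfrak R_N\le\mathfrak B_N\le C\,\frac{\log N}{\sqrt N},\tag{4.2}$$

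*and the lower bound holds already for the target $\mathcal L(\beta_N)$.*

**Corollary 4.1.** *Put $\epsilon_N=CN^{-1/2}\log N$. With probability at least $1-1/N$, simultaneously for all measurable $1$-Lipschitz functionals $h$ and all $y$,*

$$\mathbb P\big(h(\beta^*_{N,N})\le y\mid X\big)\le\mathbb P\big(h(\beta_N)\le y+\epsilon_N\big)+1/N,$$

*and the same holds with the two laws interchanged. In particular, let $h$ be fixed and let $\hat c$ be the conditional $(1-\alpha)$-quantile of $h(\beta^*_{N,N})$. Then*

$$\mathbb P\big(h(\beta_N)\le\hat c+\epsilon_N\big)\ge1-\alpha-2/N.$$

## 5. Proofs

We first record four known results.

**Theorem A** (Dadush, Nikolov, Talwar and Tomczak-Jaegermann, 2018). *For vectors $u_1,\dots,u_k$ in a normed space, let*

$$\mathrm{hd}=\max_A\min_{\varepsilon_i=\pm1}\Big\|\sum_{i\in A}\varepsilon_iu_i\Big\|,\qquad v=\max_A\Big(\operatorname{vol}\Big\{z\in\mathbb R^A:\Big\|\sum_{i\in A}z_iu_i\Big\|\le1\Big\}\Big)^{-1/\#A},$$

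*where $A$ ranges over the nonempty subsets of $\{1,\dots,k\}$. Then $cv\le\mathrm{hd}\le CL_kv$. Also, $u_i=Tv_i$ for some $v_i$ in the Euclidean unit ball of $\mathbb R^q$, $q\le k$, and some linear map $T$ with $E\|Tg\|\le CL_k^{5/2}\,\mathrm{hd}$, where $g$ is standard normal in $\mathbb R^q$.*

The first inequality goes back to Banaszczyk (1993).

Points $x_1,\dots,x_j$ are *$t$-shattered* by $\mathcal F$ if there are levels $h_i$ with the following property. For each subset of the points, some $f\in\mathcal F$ has $f(x_i)\ge h_i+t$ on the subset and $f(x_i)\le h_i$ off it. Let $\mathrm{vc}(t)$ be the largest such $j$.

**Theorem B** (Mendelson and Vershynin, 2003, Theorem 1). *If the functions in $\mathcal F$ are bounded by $1$, then for every probability measure $\mu$ and $0<t<1$, the $t$-covering number of $\mathcal F$ in $L^2(\mu)$ is at most $(2/t)^{C\,\mathrm{vc}(ct)}$.*

**Theorem C** (Mackey, Jordan, Chen, Farrell and Tropp, 2014, Corollary 10.3). *Let $A_{rj}$, $r,j\le k$, be symmetric $q\times q$ matrices with sum zero and $\|A_{rj}\|_{\rm op}\le R$. Put $\sigma^2=k^{-1}\|\sum_{r,j}A_{rj}^2\|_{\rm op}$. For a uniform random permutation $\pi$,*

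$$\mathbb P\Big(\Big\|\sum_rA_{r\pi(r)}\Big\|_{\rm op}\ge t\Big)\le2q\exp\Big(-\frac{ct^2}{\sigma^2+Rt}\Big).$$

**Theorem D** (Komlós, Major and Tusnády, 1975). *The uniform empirical process $\alpha_m$ can be coupled with a Brownian bridge $B_0$ so that $\mathbb P(\sqrt m\sup|\alpha_m-B_0|>CL_m+y)\le Ce^{-cy}$ for all $y\ge0$.*

Let $V_n$ be the supremum of the quantity $v$ of Theorem A over all $u(x_1),\dots,u(x_k)$ with $k\le n$. Then

$$cV_n\le D_n\le CL_nV_n.\tag{5.1}$$

We need four lemmas.

**Lemma 5.1.** *Let $m\le N\le K$, and let $P_K'$ be an independent copy of $P_K$. Then*

$$E\,\mathcal W\big(Q_m(P_K),Q_m(P'_K)\big)\le16\,r_N(P).$$

*If $K\ge2N$, then $16$ may be replaced by $4$.*

**Lemma 5.2.** *Every estimator satisfies $\sup_PE\,\mathcal W(\widehat Q,Q_N(P))\ge V_N/(128\sqrt N)$.*

**Lemma 5.3.** *For every $P$, $n\ge1$ and $k\le2n^2$, we have $E\|\beta_k\|\le CV_n$.*

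For a finite real sequence $a$, put $[a]_n=\|a\|_\infty+\|a\|_1/n$. Since $|a|^2\le\|a\|_\infty\|a\|_1$,

$$|a|\le\sqrt n\,[a]_n.\tag{5.2}$$

For $a\in\mathbb R^N$, let $\rho_a=\mathcal L(\sum_ia_i\delta_{X_{\pi(i)}}\mid X)$, where $\pi$ is an independent uniform permutation.

**Lemma 5.4.** *If $\sum_ia_i=0$, then for every $n\ge1$,*

$$E\,\mathcal W\big(\rho_a,\mathcal L(|a|\beta_n)\big)\le CL_n^{11/2}D_n\,[a]_n.$$

We deduce the theorems first and prove the lemmas afterwards.

### Proof of Theorem 1

Fix $P$ and $m\le N$. Write $r=r_N(P)$ and $H=\max_{k\le2N^2}E\|\beta_k\|$. We move from $P_N$ to $P$ by repeatedly doubling the population.

Let $N\le K\le2N^2$ and write $P_{2K}=(P_K+P_K')/2$. Among $m$ draws from $P_{2K}$, the number $\kappa$ coming from $P_K'$ is binomial with parameters $m$ and $1/2$. Therefore $Q_m(P_{2K})$ is the mixture over $\kappa$ of the laws

$$Q_{m-\kappa}(P_K)*Q_\kappa(P_K')\quad\text{translated by}\quad N^{-1/2}(\kappa-m/2)(P_K'-P_K).$$

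On the other hand, $Q_m(P_K)=Q_{m-\kappa}(P_K)*Q_\kappa(P_K)$ for every $\kappa$. Since $E|\kappa-m/2|\le\sqrt N/2$,

$$E\,\mathcal W\big(Q_m(P_K),Q_m(P_{2K})\big)\le\max_{k\le m}E\,\mathcal W\big(Q_k(P_K),Q_k(P_K')\big)+H/\sqrt K.$$

Put $J=\lceil\log_2N\rceil$ and $M=2^JN$, so that $N^2\le M\le2N^2$. Sum the last inequality over $K=2^jN$, $0\le j<J$, and apply Lemma 5.1:

$$E\,\mathcal W\big(Q_m(P_N),Q_m(P_M)\big)\le(4J+12)\,r+4H/\sqrt N.\tag{5.3}$$

Let $\bar Q=E\,Q_m(P_M)$. Convexity and Lemma 5.1 give $E\,\mathcal W(Q_m(P_M),\bar Q)\le4r$.

The measure $\bar Q$ is the unconditional law of $N^{-1/2}\sum_{j\le m}(\delta_{X_{I_j}}-P_M)$, with independent uniform indices $I_j\le M$. Whenever an index has occurred before, replace $X_{I_j}$ by a fresh observation from $P$. Also replace $P_M$ by $P$. The resulting vector has law $Q_m(P)$.

The mean number of repeated indices is at most $m^2/(2M)\le1/2$. Each changes the sum by at most $2E\|\beta_1\|$ in mean. The change of centering costs $mE\|P_M-P\|\le H$. Thus $\mathcal W(\bar Q,Q_m(P))\le2H/\sqrt N$. Together with (5.3), these bounds prove (2.2).

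Finally, Lemmas 5.3 and 5.2 give $H/\sqrt N\le CV_N/\sqrt N\le C\mathfrak R_N$. Since $r\le\mathfrak R_N$, the upper bound in (2.1) follows. The lower bound holds by definition. $\square$

### Proof of Theorem 2

The lower bound follows from Lemma 5.2 and (5.1). The upper bound in (3.1) follows from (3.2), multiplied by $\sqrt{m/N}$. It remains to prove (3.2).

Put $d_i=(w_i-m/N)/\sqrt m$, so that $\beta^*_{m,N}=\sum d_i\delta_{X_i}$ and $\sum d_i=0$. We claim that

$$E[d]_n\le CL_n/\sqrt n,\qquad E\big||d|-1\big|\le3/\sqrt N.\tag{5.4}$$

We have $\|d\|_1\le2\sqrt m$ and $E\|d\|_1\le\sqrt N$. If $m\le N$, then

$$Ee^{\max w_i}\le1+N\big(e^{(e-1)m/N}-1\big)\le1+Cm,$$

so $E\|d\|_\infty\le CL_m/\sqrt m$. If $m>N$, Bernstein's inequality gives $E\|d\|_\infty\le CL_N/\sqrt N$. This proves the first claim.

In terms of the drawn indices $I_1,\dots,I_m$,

$$|d|^2=1-\frac1N+\frac2m\sum_{j<l}\Big(\mathbf 1\{I_j=I_l\}-\frac1N\Big).$$

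The summands are centered and pairwise independent, so the variance of $|d|^2$ is at most $2/N$. The second claim follows.

Apply Lemma 5.4 given $w$, and then use (5.4), Lemma 5.3 and (5.1):

$$E\,\mathcal W\big(\rho_d,\mathcal L(\beta_n)\big)\le CL_n^{11/2}D_nE[d]_n+E\big||d|-1\big|\,E\|\beta_n\|\le CL_n^{13/2}D_n/\sqrt n.$$

Let $\mathcal G_1$ be generated by the data and the unordered weights. Let $\mathcal G_2$ be generated by the weights and the symmetric functions of the data. The measure $\rho_d$ is measurable with respect to both. By exchangeability of the weights and of the data, it is the conditional law of $\beta^*_{m,N}$ given either one.

Select an optimal coupling of $\rho_d$ and $\mathcal L(\beta_n)$ as a measurable function of $\rho_d$. Using independent randomness, draw $\beta'$ from this coupling given that its first coordinate equals $\beta^*_{m,N}$. Given either $\mathcal G_i$, the pair $(\beta^*_{m,N},\beta')$ has the selected coupling as its law. So $\beta'$ has law $\mathcal L(\beta_n)$, is independent of each $\mathcal G_i$, and satisfies (3.2). $\square$

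### Proof of Theorem 3

*The coupling.* Writing $X_i=F^{-1}(U_i)$ reduces (4.1) to uniform data $U_i$, with empirical distribution function $F_N$. Take $(\alpha_m,B_0)$ from Theorem D, independently of the data. Let the weight of the observation of rank $j$ be the number of points of $\alpha_m$ in $((j-1)/N,j/N]$. These weights are multinomial and independent of the data, and $\beta^*_{m,N}=\alpha_m\circ F_N$. It therefore suffices to find a bridge $B$, independent of the data, with

$$\mathbb P\Big(\sqrt N\sup_t|B_0(F_N(t))-B(t)|>CL_N+y\Big)\le Ce^{-cy}.\tag{5.5}$$

The classical choice $B=B_0$ gives the exponent $1/4$. We construct a different bridge by a dyadic scheme of Komlós–Major–Tusnády type.

Using one more independent normal variable, we can write

$$\sqrt N\,B_0(F_N(t))=S(0,t]-F_N(t)\,S(0,1],\qquad S(I)=\sum_{U_i\in I}g_i,$$

where the $g_i$ are independent standard normal variables, independent of the data.

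Let $I\subset(0,1]$ be a dyadic interval with left and right halves $I',I''$. Let $N_I$ be the number of observations in $I$, and put $\nu_I=N\cdot\operatorname{length}(I)$. Put $p_I=N_{I'}/N_I$, with $p_I=1/2$ if $N_I=0$. Define $Z$ and $Z_I$ by

$$S(0,1]=\sqrt N Z,\qquad S(I')-p_IS(I)=\sigma_IZ_I,\qquad\sigma_I^2=N_Ip_I(1-p_I).$$

If $\sigma_I=0$, take for $Z_I$ a fresh standard normal variable. Given the data, these linear forms in the $g_i$ are orthogonal. Hence $Z$ and the $Z_I$ are independent standard normal variables, jointly independent of the data.

Lévy's construction

$$G(0,1]=\sqrt N Z,\qquad G(I')=\tfrac12G(I)+\tfrac12\sqrt{\nu_I}\,Z_I$$

defines the increments of a Brownian motion with variance $N$ per unit time. Put $B(t)=N^{-1/2}G(0,t]-tZ$ and $\Delta=S-G$. Then $B$ is a Brownian bridge independent of the data, and

$$\sqrt N\big(B_0(F_N(t))-B(t)\big)=\Delta(0,t]-\sqrt N(F_N(t)-t)Z.$$

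By the Dvoretzky–Kiefer–Wolfowitz inequality, the supremum of the last term in absolute value has an exponential tail. It remains to bound $\Delta$.

We have $\Delta(0,1]=0$ and

$$\Delta(I')=p_I\Delta(I)+e_I,\qquad\Delta(I'')=(1-p_I)\Delta(I)-e_I,$$

where $e_I=(\sigma_I-\frac12\sqrt{\nu_I})Z_I+(p_I-\frac12)G(I)$.

Let $J=\lceil\log_2N\rceil$. Iteration shows that, on the intervals of generation $J$, $\Delta=\sum_Ie_I(\mu_{I'}-\mu_{I''})$. Here the sum is over earlier generations, and $\mu_I$ is a probability measure carried by $I$. Fix a branch $I_0\supset\dots\supset I_J$, and let $t_0$ be the left endpoint of $I_J$. Intervals off the branch contribute zero to $\Delta(0,t_0]$, so

$$|\Delta(0,t_0]|\le\sum_{j<J}|e_{I_j}|.$$

Replace the subscript $I_j$ by $j$, and set

$$\xi_j=(2p_j-1)\sqrt{N_j},\qquad\zeta_j=\sqrt{N_j}-\sqrt{\nu_j},\qquad\eta_j=G(I_j)/\sqrt{\nu_j}.$$

Since $4\sigma_j^2=N_j-\xi_j^2$, both $|2\sigma_j-\sqrt{\nu_j}|$ and $|2p_j-1|\sqrt{\nu_j}$ are at most $|\xi_j|+|\zeta_j|$. Therefore

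$$|e_j|\le\tfrac12(|\xi_j|+|\zeta_j|)(|Z_j|+|\eta_j|).$$

Also $\zeta_0=0$, $\eta_0=Z$, and

$$\sqrt2\,|\zeta_{j+1}|\le|\zeta_j|+|\xi_j|,\qquad\sqrt2\,|\eta_{j+1}|\le|\eta_j|+|Z_j|.$$

By Minkowski's inequality, $\sum\zeta_j^2\le C\sum\xi_j^2$ and $\sum\eta_j^2\le C(Z^2+\sum Z_j^2)$. Hence

$$|\Delta(0,t_0]|\le C\,\Xi,\qquad\Xi=Z^2+\sum_{j<J}(\xi_j^2+Z_j^2).$$

Given the counts up to generation $j$, the variable $\xi_j$ is zero or a normalized sum of independent signs. So the conditional mean of $e^{\xi_j^2/4}$ is at most $\sqrt2$, and $Ee^{\Xi/4}\le2^{J+1}$.

For $t\in I_J$, the quantity $|\Delta(t_0,t]|$ is at most $\sum_{U_i\in I_J}|g_i|+\sup_{t\in I_J}|G(t_0,t]|$. This has a bounded exponential moment because $\nu_J\le1$. A union bound over the at most $2N$ branches proves (5.5), and hence (4.1). Integrating (4.1), and applying Theorem D to $\beta_m$, gives the upper bound in (4.2).

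*The lower bound.* Since $V_N\ge1/2$, Lemma 5.2 allows us to assume that $N$ is large. Put $M=\lceil4N/\log N\rceil$ and $\lambda=N/M$. In each block $\{2j-1,2j\}$, $j\le M$, select one *active* site by an independent fair coin, and give it mass $1/M$. This defines a random law $P$.

Given $P$ and the data, let $N^{-1/2}(Y,Y')$ be an optimal coupling of $\widehat Q$ and $Q_N(P)$. Then $Y$ is conditionally independent of $P$ given the data. Given $P$, the vector $Y'$ is the centered counting process of an independent second sample.

The number of blocks missed by both samples has mean $M(1-1/M)^{2N}\to\infty$, and its variance is at most its mean. So with probability at least $3/4$ such a block exists. At its active site $s$, the jump $Y'(s)-Y'(s-1)$ equals $-\lambda$. At every inactive site the jump of $Y'$ is zero.

Suppose that such a block exists and that $\|Y-Y'\|<\lambda/4$. Then $Y$ has a jump below $-\lambda/2$ in some block missed by the data, and the first such site is active. Given the data and $Y$, the coins of the missed blocks are still fair. The last event thus has probability at most $1/2$.

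Consequently $\mathbb P(\|Y-Y'\|\ge\lambda/4)\ge1/4$, and the mean error is at least $\lambda/(16\sqrt N)$. $\square$

### Proof of Corollary 4.1

Choose $y=C\log N$ so that the exceptional probabilities in (4.1) and in Theorem D are at most $1/(2N^2)$. By Markov's inequality, with probability at least $1-1/N$ the exceptional event in (4.1) has conditional probability at most $1/(2N)$ given the data. The conditional law of $B$ is that of a Brownian bridge, so the first assertion follows.

On this event, $\hat c+\epsilon_N$ is at least the $(1-\alpha-1/N)$-quantile of $h(\beta_N)$. This gives the second assertion. $\square$

### Proof of Lemma 5.1

For $A\subset\{1,\dots,K\}$, let $P_K^A$ be obtained from $P_K$ by replacing the units $X_i$, $i\in A$, by independent copies. The quantity $E\,\mathcal W(Q_m(P_K),Q_m(P_K^A))$ depends only on $s=\#A$; call it $e(s)$. We must bound $e(K)$.

Cover $\{1,\dots,K\}$ by $\lceil K/s\rceil$ sets of size $s$, and refresh these sets one after another. The triangle inequality gives

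$$e(K)\le\lceil K/s\rceil\,e(s),\qquad1\le s\le K.\tag{5.6}$$

Now let $A$ be the set of indices missed by the $N$ draws from the population. Refreshing these units leaves $X_1^*,\dots,X_N^*$ unchanged. It also preserves the joint law of the population and the drawn indices. So any estimator has the same mean distance from $Q_m(P_K^A)$ as from $Q_m(P_K)$. It follows that

$$E\,e(\#A)\le2r_N(P).$$

If $K\ge2N$, then $\#A\ge K/2$, and (5.6) gives $e(K)\le4r_N(P)$. In general, (5.6) gives $e(\#A)\ge e(K)\,\#A/(2K)$. Since $E\#A/K=(1-1/K)^N\ge1/4$, we get $e(K)\le16r_N(P)$. $\square$

### Proof of Lemma 5.2

Take $x_1,\dots,x_k$ with $k\le N$, and put $Uz=\sum z_iu(x_i)$. Suppose that $v=(\operatorname{vol}\{z:\|Uz\|\le1\})^{-1/k}$ is positive. Let $\theta$ be uniform on $[0,1)^k$. Let $P_\theta$ give mass $\theta_i/N$ to $x_i$ and the remaining mass to $x_0$. Under $P_\theta$, the vector $\sqrt N\beta_N$ lies in $U(\mathbb Z^k-\theta)$.

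Given the data, draw $Y/\sqrt N$ from $\widehat Q$. The mean error of $\widehat Q$ is at least

$$N^{-1/2}\,E\operatorname{dist}\big(Y,U(\mathbb Z^k-\theta)\big).$$

Put $s=v/64$. For fixed $y$, the set $\{z:\|y-Uz\|<s\}$ lies in a translate of $\{z:\|Uz\|\le2s\}$. Reduction modulo $\mathbb Z^k$ does not increase volume. Hence

$$\Theta(y)=\{\theta\in[0,1)^k:\operatorname{dist}(y,U(\mathbb Z^k-\theta))<s\}$$

has volume at most $(2s/v)^k=32^{-k}$.

Let $M_i$ be the number of observations equal to $x_i$. The vector $M=(M_1,\dots,M_k)$ is sufficient, so the law of $Y$ given $(M,\theta)$ does not depend on $\theta$. There are at most $\binom{3k}k\le8^k$ values of $M$ with $\|M\|_1\le2k$. Bounding the likelihood of each by $1$, we obtain

$$\mathbb P\big(\theta\in\Theta(Y),\ \|M\|_1\le2k\big)\le8^k\,32^{-k}\le1/4.$$

Since $E\|M\|_1=k/2$, also $\mathbb P(\|M\|_1>2k)\le1/4$. So the distance is at least $s$ with probability at least $1/2$, and the mean error is at least $v/(128\sqrt N)$. Take the supremum over the points. $\square$

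### Proof of Lemma 5.3

Replace each $f$ by $f-f(x_0)$. Unless the class is now zero, rescale it so that $\sup_{f,x}|f(x)|=1$. Then $V_n\ge V_1=1/2$.

If $j\le n$ points are $t$-shattered, then $\|\sum z_iu(x_i)\|\ge t\|z\|_1/2$. The unit ball of this norm has volume at most $(4/t)^j/j!$, whence $tj\le4eV_n$. Subsets of shattered sets are shattered. Therefore $\mathrm{vc}(t)\le4eV_n/t$ whenever $t>4eV_n/n$.

Apply symmetrization, Theorem B, and Dudley's chaining bound stopped at scale $CV_n/n$. For $k\le2n^2$ we get

$$E\|\beta_k\|\le C\Big(1+\frac{V_n\sqrt k}n+\int_0^1\sqrt{\frac{V_n\log(2/t)}t}\,dt\Big)\le CV_n.\qquad\square$$

### Proof of Lemma 5.4

By monotone convergence we may assume that $\mathcal F$ is finite. Write $L=L_n$ and $[\,\cdot\,]=[\,\cdot\,]_n$.

Step 2 follows the martingale embedding method of Eldan, Mikulincer and Zhai (2020), with the covariances compared in operator norm. The link between discrepancy and Gaussian couplings appears, for lower bounds, in Beck (1985).

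**Step 1: square roots of covariance matrices.** Let $k=2n$ and $q\le4n$, and let $v_1,\dots,v_k$ lie in the unit ball of $\mathbb R^q$. Put $\Sigma=k^{-1}\sum v_jv_j^\top$. For $z\in[0,1]^k$ and a uniform permutation $\pi$, put $A(z)=\sum_rz_rv_{\pi(r)}v_{\pi(r)}^\top$. We claim that

$$\mathbb P\Big(\big\|A(z)^{1/2}-(\|z\|_1\Sigma)^{1/2}\big\|_{\rm op}>CL^{3/2}\Big)\le n^{-2}.\tag{5.7}$$

Write $A=A(z)$ and $\bar A=\|z\|_1\Sigma$. For $s>0$, put $R_s=(\bar A+sI)^{-1/2}$ and $\Gamma_s=R_s(A-\bar A)R_s$. The matrices $A_{rj}=z_rR_s(v_jv_j^\top-\Sigma)R_s$ sum to zero and have norm at most $1/s$. Also

$$\frac1k\sum_{r,j}A_{rj}^2\preceq\frac1sR_s\bar AR_s\preceq\frac1sI.$$

Theorem C gives $\mathbb P(\|\Gamma_s\|_{\rm op}\ge t)\le2qe^{-cst^2}$ for $0<t\le1$.

Let $s_0=C_0L$ with $C_0$ large. Use this bound with $s=2^js_0$ and $t=2^{-j/2}/4$, for $0\le j\le2\log_2k$. The norm of $\Gamma_s$ is nonincreasing in $s$. Hence, with probability at least $1-n^{-2}$,

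$$\|\Gamma_s\|_{\rm op}\le\tfrac12\sqrt{s_0/s}\qquad\text{for }s_0\le s\le k^2s_0.$$

Consider the difference

$$(\bar A+sI)^{-1}-(A+sI)^{-1}=R_s\big(I-(I+\Gamma_s)^{-1}\big)R_s.$$

On the above event, its norm is at most $\sqrt{s_0}\,s^{-3/2}$ for $s_0\le s\le k^2s_0$. Its norm is always at most $1/s$, and at most $k/s^2$; we use these bounds for smaller and larger $s$, respectively. Insert the three bounds into

$$A^{1/2}-\bar A^{1/2}=\frac1\pi\int_0^\infty\sqrt s\,\big\{(\bar A+sI)^{-1}-(A+sI)^{-1}\big\}\,ds.$$

The result is at most $C\sqrt{s_0}\,L$, which proves (5.7).

**Step 2: sums with random signs.** Let $Y_r=(\delta_{X_{2r-1}}-\delta_{X_{2r}})/\sqrt2$, and let $Y_1^\circ,\dots,Y_n^\circ$ be further independent copies. With independent standard normal $g_r$, put $G^\circ=n^{-1/2}\sum_rg_rY_r^\circ$. Let $\gamma_s=\mathcal L(sG^\circ\mid Y^\circ)$, so that $\gamma_s*\gamma_t=\gamma_{\sqrt{s^2+t^2}}$.

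We claim that, for every finite sequence $b$ and independent random signs $\varepsilon_r$,

$$E\,\mathcal W\Big(\mathcal L\Big(\sum_r\varepsilon_rb_rY_r\,\Big|\,Y\Big),\gamma_{|b|}\Big)\le\Lambda[b],\qquad\Lambda=CL^{9/2}D_n.\tag{5.8}$$

Sort the $|b_r|$ in decreasing order and cut them into blocks of length $n$, padding with zeros. The block maxima sum to at most $[b]$. By the convolution inequality and scaling, it suffices to bound the left side of (5.8) by $\Lambda$ when $b\in[-1,1]^n$.

The $2n$ vectors $Y_1,\dots,Y_n,Y_1^\circ,\dots,Y_n^\circ$ are exchangeable. We may therefore fix their values $y_1,\dots,y_{2n}$ and order them by a uniform permutation $\pi$. Apply Theorem A to the $4n$ underlying points, and use $D_{4n}\le4D_n$. After rescaling, $y_j=Tv_j$ with $v_j$ as in Step 1 and

$$\ell:=E\|Tg\|\le CL^{5/2}D_n.$$

Jensen's inequality also gives $\|Tx\|\le C\ell|x|$ for all $x\in\mathbb R^q$.

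Realize the $\varepsilon_r$ as the exit points from $(-1,1)$ of independent Brownian motions, with exit times $\tau_r$. The function $p(t)=\mathbb P(\tau_r>t)$ has integral $1$ and satisfies $p(t)\le Ce^{-t}$. Define $z(t),z^\circ(t)\in[0,1]^{2n}$ by

$$z_r(t)=b_r^2\,\mathbf 1\{\tau_r>t\}\quad(r\le n),\qquad z_r^\circ(t)=p(t)|b|^2/n\quad(r>n),$$

with all other coordinates zero.

Include $\pi$ in the initial $\sigma$-field. By the representation theorem for continuous martingales, on an extension of the space there is a Brownian motion $W$ in $\mathbb R^q$, independent of $\pi$, such that

$$\sum_{r\le n}\varepsilon_rb_rv_{\pi(r)}=\int_0^\infty A(z(t))^{1/2}\,dW_t.$$

Given $\pi$, the vector $T\int_0^\infty A(z^\circ(t))^{1/2}dW_t$ has law $\gamma_{|b|}$. So it is enough to bound $E\|T\int H_t\,dW_t\|$, where

$$H_t=A(z(t))^{1/2}-A(z^\circ(t))^{1/2}.$$

The variable $\|z(t)\|_1$ is a sum of independent $[0,1]$-valued variables, with mean $\|z^\circ(t)\|_1$. By Bernstein's inequality, the square roots of these two numbers differ by at most $C\sqrt L$ with probability at least $1-n^{-2}$. Since $z(t)$ is independent of $\pi$, we may apply (5.7) to both $z(t)$ and $z^\circ(t)$. Thus, for each $t$,

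$$\mathbb P(\|H_t\|_{\rm op}>h)\le3n^{-2},\qquad h=CL^{3/2}.$$

Put $H_t'=H_t\mathbf 1\{t\le L,\ \|H_t\|_{\rm op}\le h\}$ and $H''=H-H'$. The squared Hilbert–Schmidt norm of $H_t$ is at most $4n$, and its mean is at most $4np(t)$. Therefore

$$E\int_0^\infty\|H_t''\|_{\rm HS}^2\,dt\le\frac{12L}n+4n\int_L^\infty p(t)\,dt\le C,$$

and $H''$ contributes at most $C\ell$.

For $H'$, take an independent Brownian motion $W'$. By Lévy's characterization, both vectors

$$\int_0^LH_t'\,dW_t\pm\int_0^L\big(h^2I-(H_t')^2\big)^{1/2}\,dW_t'$$

are centered normal with covariance $h^2LI$. Their average is $\int H'_t\,dW_t$, so $H'$ contributes at most $h\sqrt L\,\ell$. The total is at most $CL^2\ell$, and (5.8) follows.

**Step 3: permuted weights.** For a vector $a$ with sum zero, put $e(a)=E\,\mathcal W(\rho_a,\gamma_{|a|})$. This does not depend on the order of the coordinates. We claim that

$$e(a)\le CL\Lambda[a].\tag{5.9}$$

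For $r\le N/2$, replace both $a_{2r-1}$ and $a_{2r}$ by their average, and call the resulting vector $a'$. Put $b_r=(a_{2r-1}-a_{2r})/\sqrt2$. Then $a'$ has sum zero, and

$$|a|^2=|a'|^2+|b|^2,\qquad[a']\le[a],\qquad[b]\le2[a].$$

Over all orderings of $a$, the mean of $|b|^2$ is $\lfloor N/2\rfloor|a|^2/(N-1)\ge|a|^2/2$. We can thus choose the ordering so that $|a'|^2\le|a|^2/2$.

A uniform permutation stays uniform after independent random swaps within the pairs. Hence $\rho_a$ is the conditional law, given $X$, of

$$\sum_ia_i'\delta_{X_{\pi(i)}}+\sum_r\varepsilon_rb_r\,\frac{\delta_{X_{\pi(2r-1)}}-\delta_{X_{\pi(2r)}}}{\sqrt2}.$$

Apply (5.8) for each fixed $\pi$, and then mix over $\pi$. This gives $E\,\mathcal W(\rho_a,\rho_{a'}*\gamma_{|b|})\le2\Lambda[a]$. Since $\gamma_{|a|}=\gamma_{|a'|}*\gamma_{|b|}$,

$$e(a)\le e(a')+2\Lambda[a].$$

After $\lceil2\log_2n\rceil$ repetitions we reach a vector $a''$ with sum zero and $[a'']\le[a]$. By (5.2), it satisfies $|a''|\le|a|/n\le[a]/\sqrt n$. Symmetrization and (5.8) give

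$$e(a'')\le\sqrt2\,E\Big\|\sum_i\varepsilon_ia_i''Y_i\Big\|+|a''|\,E\|G^\circ\|\le\sqrt2\,\Lambda[a]+3|a''|\,E\|G^\circ\|.$$

Since $E\|G^\circ\|\le\sqrt{2n}\,D_1$, this is at most $C\Lambda[a]$. Thus (5.9) holds, with a constant that does not depend on the length of $a$.

**Step 4: the sampling law.** For $M\ge n$, apply (5.9) to the vector with $n$ coordinates equal to $n^{-1/2}$ and $M$ coordinates equal to $-\sqrt n/M$. Its norm $[\,\cdot\,]$ equals $3/\sqrt n$. As $M\to\infty$, its Euclidean norm tends to $1$. The corresponding weighted sum tends to $\beta_n$ in mean, because $\mathcal F$ is finite. Mixing over the data and letting $M\to\infty$, we obtain

$$E\,\mathcal W\big(\mathcal L(\beta_n),\gamma_1\big)\le CL\Lambda/\sqrt n.$$

Multiply by $|a|$ and use (5.2). The triangle inequality and (5.9) then give

$$E\,\mathcal W\big(\rho_a,\mathcal L(|a|\beta_n)\big)\le CL\Lambda[a]=CL^{11/2}D_n[a].\qquad\square$$

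## References

Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica* 10, 115–136.

Banaszczyk, W. (1993). Balancing vectors and convex bodies. *Studia Math.* 106, 93–100.

Beck, J. (1985). Lower bounds on the approximation of the multivariate empirical process. *Z. Wahrsch. Verw. Gebiete* 70, 289–306.

Beran, R. (1982). Estimated sampling distributions: the bootstrap and competitors. *Ann. Statist.* 10, 212–225.

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* 9, 1196–1217.

Brown, L. D. and Purves, R. (1973). Measurable selections of extrema. *Ann. Statist.* 1, 902–912.

Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2016). Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. *Stochastic Process. Appl.* 126, 3632–3651.

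Csörgő, M. (2018). Randomized empirical processes and confidence bands via virtual resampling. arXiv:1802.04380.

Csörgő, M., Horváth, L. and Kokoszka, P. (2000). Approximation for bootstrapped empirical processes. *Proc. Amer. Math. Soc.* 128, 2457–2464.

Csörgő, S. and Mason, D. M. (1989). Bootstrapping empirical functions. *Ann. Statist.* 17, 1447–1471.

Dadush, D., Nikolov, A., Talwar, K. and Tomczak-Jaegermann, N. (2018). Balancing vectors in any norm. *Proc. 59th IEEE Symposium on Foundations of Computer Science*, 1–10.

Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* 7, 1–26.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48, 2494–2524.

Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.* 18, 851–869.

Hartley, H. O. and Sielken, R. L., Jr. (1975). A "super-population viewpoint" for finite population sampling. *Biometrics* 31, 411–422.

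Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 111–131.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Mackey, L., Jordan, M. I., Chen, R. Y., Farrell, B. and Tropp, J. A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* 42, 906–945.

Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.* 13, 593–601.

Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.* 152, 37–55.

Nikolov, A. (2017). Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika* 63, 1091–1113.

Spencer, J. (1985). Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289, 679–706.
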